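# STEEPEST DESCENT WITHOUT JAMMING FOR SEMISMOOTH AND FOR CONTINUOUS ESSENTIALLY QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for two large classes of nonsmooth nonconvex functions on $\mathbb R^n$, the line search alone can prevent steepest descent from jamming. The first class consists of the locally Lipschitz functions which are bounded below and satisfy one half of the semismoothness condition, as all semismooth and all Clarke regular functions do. If each decrease is kept between two fixed multiples of the squared step length, then every cluster point is Clarke stationary. The one-sided condition is also necessary if this conclusion is to survive $C^1$ perturbations involving one additional variable. The second class consists of the continuous essentially quasiconvex functions. Here descent along normals to the level sets, with another finite line search, drives the values to the infimum, and the iterates converge to a global minimizer whenever one exists. Both methods allow a closed convex constraint set.

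## 1. Introduction

This paper concerns descent methods which take their direction from the subdifferential at the current point and from nothing else. On nonsmooth functions such methods can *jam*, that is, converge to a point which is not stationary. Examples with an exact line search were given by Demyanov and Malozemov [9] and Wolfe [20], and examples with an Armijo–Wolfe line search by Asl and Overton [2]. One remedy is to collect subgradients at nearby points, as in bundle methods [15, 20] and gradient sampling [5]. Another is to give up descent and prescribe the steps in advance [7, 13]. A single subgradient and a line search are known to suffice for upper-$C^2$ functions (see [1]), but that class excludes even $|x|$.

For quasiconvex functions there is a further difficulty, since stationary points need not be minimizers. Xu, Rubinov and Glover [21] obtained descent directions at such points from the strict lower subdifferential of Plastria [16]. Their convergence theorem alternates exact line searches with runs of an $\epsilon$-subgradient algorithm. It assumes a bounded level set and that the Clarke stationary points do not accumulate.

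We show that these directions need no repair if the decrease is bounded from *above*. The reason is Theorem 3.1: at a point where the function is *lower semismooth*, jamming forces a decrease proportional to the step infinitely often. This class includes the Clarke regular functions, the differences of convex functions and the locally Lipschitz semialgebraic functions. The main consequences are as follows.

- For a lower semismooth function which is bounded below, steepest descent with a two-sided quadratic test has only stationary cluster points (Theorem 5.1). The method is deterministic and keeps no memory.
- Lower semismoothness is necessary and sufficient for this test to exclude jamming of all subgradient sequences, for all $C^1$ perturbations in one more variable (Theorem 4.2).
- For unconstrained semialgebraic or difference-of-convex problems and a generic initial trial step, the method is ordinary gradient descent from almost every starting point (Corollary 5.1).
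- A second test gives global convergence for every continuous essentially quasiconvex function on $\mathbb R^n$ (Theorem 5.2). For Lipschitz functions it applies to the direction of [21], with no $\epsilon$-subgradient phase, exact line search, boundedness assumption or hypothesis on stationary points.

In the nonsmooth case we claim no bound on the number of iterations.

The closest earlier result known to us is [2, Theorem 5]. It shows, for the particular function $\alpha|x_1|+x_2+\dots+x_n$, that the longest Armijo step avoids jamming when the Armijo constant is small relative to $\alpha$. The quadratic test itself is not new. Tests of this kind were used for smooth functions by De Leone, Gaudioso and Grippo [8]. Riis, Ehrhardt, Quispel and Schönlieb [17] used the equality form for Lipschitz functions, with search directions which are dense in the sphere.

Section 2 introduces lower semismoothness, and Section 3 estimates the decrease along a jamming sequence. Section 4 treats the stationarity of cluster points and its converse. The two algorithms are presented in Section 5.

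## 2. Lower semismoothness - basic properties

We write $[x,y]$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. We consider the problem

$$(P)\qquad \min f(x)\quad\text{subject to } x\in C,$$

where $f:\mathbb R^n\to\mathbb R$ and $C$ is nonempty, closed and convex. The projection onto $C$ is $P_C$, and $N(x,\Omega)$ is the normal cone to a convex set $\Omega$ at $x$.

Until we turn to quasiconvex functions, $f$ is locally Lipschitz. Its Clarke subdifferential $\partial_c f(x)$ is the convex hull of the limits of gradients at points tending to $x$. This mapping is locally bounded and has a closed graph, and the support function of $\partial_c f(x)$ is the generalized derivative $f^\circ(x;\cdot)$ (see [6]). For $x\in C$ put

$$\mu(x)=\min\{\|w\|: w\in\partial_c f(x)+N(x,C)\}.$$

The point $x$ is *stationary* if $\mu(x)=0$.

We call $f$ *lower semismooth at $p$* if for every $\varepsilon>0$ there is $\delta>0$ such that

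$$[g,x-p]\le f(x)-f(p)+\varepsilon\|x-p\|\qquad\text{for all } x\in B(p,\delta),\ g\in\partial_c f(x). \tag{1}$$

We call $f$ *lower semismooth* if this holds at every $p$. A related condition along rays is known as weak lower semismoothness (see [10]).

**PROPOSITION 2.1.** *If $f$ is Clarke regular at $p$, or semismooth at $p$ in the sense of Mifflin, then it is lower semismooth at $p$. A sum of lower semismooth functions is lower semismooth.*

PROOF. Consider $x_k=p+r_ku_k$ with $r_k\downarrow0$ and $\|u_k\|=1$, and let $g_k\in\partial_c f(x_k)$. On a subsequence, $u_k\to u$ and $g_k\to g\in\partial_c f(p)$. In both cases the directional derivative exists, so $(f(x_k)-f(p))/r_k\to f'(p;u)$. In the regular case $[g,u]\le f^\circ(p;u)=f'(p;u)$. In the semismooth case $[g,u]=f'(p;u)$ (see [14]). Hence no such sequence violates (1) with a fixed $\varepsilon$. The last assertion follows from $\partial_c(f_1+f_2)\subseteq\partial_c f_1+\partial_c f_2$. □

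Differences of finite convex functions are semismooth [14]. So are the locally Lipschitz functions which are semialgebraic or, more generally, definable in an o-minimal structure [4].

The next chain rule is known for regular functions [7] and under the two-sided form of (1) [19]. One side turns out to be enough.

**PROPOSITION 2.2.** *Let $f$ be lower semismooth and let $\gamma$ be a Lipschitz curve. Then, for almost every $\sigma$,*

$$(f\circ\gamma)'(\sigma)=[g,\gamma'(\sigma)]\qquad\text{for all } g\in\partial_c f(\gamma(\sigma)).$$

PROOF. Let $E_{ij}$ be the set of $\sigma$ such that (1) holds at $p=\gamma(\sigma)$ with $\varepsilon=1/i$ and $\delta=1/j$. For each $i$ these sets cover the parameter interval. Only countably many points of a subset of $\mathbb R$ are isolated in it from the left or from the right. Discard these points for all $i,j$, together with the null set where $\gamma$ or $f\circ\gamma$ is not differentiable.

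Take a remaining $\sigma$, a vector $g\in\partial_c f(\gamma(\sigma))$ and an index $i$. Choose $j$ with $\sigma\in E_{ij}$. For $\sigma'\in E_{ij}$ close to $\sigma$,

$$[g,\gamma(\sigma)-\gamma(\sigma')]\le f(\gamma(\sigma))-f(\gamma(\sigma'))+\|\gamma(\sigma)-\gamma(\sigma')\|/i .$$

Divide by $|\sigma-\sigma'|$ and let $\sigma'\to\sigma$ from each side. This gives $|[g,\gamma'(\sigma)]-(f\circ\gamma)'(\sigma)|\le\|\gamma'(\sigma)\|/i$, and $i$ is arbitrary. □

We also record two standard facts about projections.

**PROPOSITION 2.3.** *Let $x\in C$.*

(a) *If $s>0$ and $x^+=P_C(x-sg)$, then $x-x^+=s(g+\nu)$, where $\nu\in N(x^+,C)$, $\|\nu\|\le\|g\|$ and $\|g+\nu\|\le\|g\|$.*

(b) *Let $K$ be nonempty, compact and convex. Write the least-norm element of $K+N(x,C)$ as $w=v+\nu$, with $v\in K$ and $\nu\in N(x,C)$. Then $[\xi,w]\ge\|w\|^2$ for all $\xi\in K$, and $P_C(x-sv)=x-sw+o(s)$ as $s\downarrow0$.*

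PROOF. (a) The vector $s\nu=x-sg-x^+$ is normal to $C$ at $x^+$, and its norm is $\operatorname{dist}(x-sg,C)\le s\|g\|$. The last inequality holds because $P_C$ is nonexpansive.

(b) The inequality is the optimality condition for $w$. Since $\nu$ is the point of $N(x,C)$ nearest to $-v$, the vector $-w$ is the projection of $-v$ onto the tangent cone. This projection is the directional derivative of $P_C$ at $x$ in the direction $-v$ [12, Proposition III.5.3.5]. □

## 3. The rate of decrease at a jamming point

By a *subgradient sequence* we mean a sequence with $x_0\in C$ and

$$x_{k+1}=P_C(x_k-s_kg_k),\qquad 0\ne g_k\in\partial_c f(x_k),\quad s_k>0 .$$

Its step lengths (before projection) and its decreases are

$$t_k=s_k\|g_k\|,\qquad d_k=f(x_k)-f(x_{k+1}).$$

As in Proposition 2.3(a) we write $x_k-x_{k+1}=s_kw_k$, where $w_k=g_k+\nu_k$ and $\nu_k\in N(x_{k+1},C)$.

**THEOREM 3.1.** *Suppose that a subgradient sequence converges to a nonstationary point $p$ at which $f$ is lower semismooth. Then*

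$$\limsup_{k\to\infty} d_k/s_k\ge\mu(p)^2 .$$

The proof uses the following lemma.

**LEMMA 3.1.** *Let $p\in C$ and $0<m<\mu(p)$, and let $L$ bound $\partial_c f$ on $B(p,1)$. There are a unit vector $e$ and $0<\rho\le1$ such that $[g+\nu,e]>m$ whenever*

$$x,x'\in C\cap B(p,\rho),\quad g\in\partial_c f(x),\quad \nu\in N(x',C),\quad\|\nu\|\le L .$$

*In particular $\|g\|>m$ for all such $g$.*

PROOF. Let $e$ be the normalized least-norm element of $\partial_c f(p)+N(p,C)$. Then $[w,e]\ge\mu(p)$ on this set. The assertion follows by compactness, since $\partial_c f$ and $N(\cdot,C)$ have closed graphs. □

PROOF OF THE THEOREM. If the assertion fails, there are $0<m<\mu(p)$ and $0<D<m^2$ such that $d_k\le Ds_k$ for large $k$. Take $L$ and $e$ from Lemma 3.1, and put

$$r_k=\|x_k-p\|,\qquad\sigma_k=\sum_{j\ge k}s_j .$$

All the estimates below are for large $k$. We have $[w_k,e]>m$, and therefore

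$$r_k\ge[x_k-p,e]=\sum_{j\ge k}s_j[w_j,e]>m\sigma_k . \tag{2}$$

In particular $\sigma_k$ is finite. Also $r_k\le L\sigma_k$ and $f(x_k)-f(p)\le D\sigma_k$.

The sequence $\nu_k$ is bounded and its cluster points lie in $N(p,C)$. Since $x_k\in C$, it follows that $[\nu_k,x_k-p]\le o(r_k)$. Adding (1) gives

$$[w_k,x_k-p]\le D\sigma_k+o(\sigma_k)\le m^2\sigma_k .$$

As $\|w_k\|>m$, we obtain

$$r_k^2-r_{k+1}^2=2s_k[w_k,x_k-p]-s_k^2\|w_k\|^2\le m^2(2s_k\sigma_k-s_k^2)=m^2(\sigma_k^2-\sigma_{k+1}^2).$$

Summing from $k$ to infinity yields $r_k\le m\sigma_k$, which contradicts (2). □

The theorem gives a sharp guarantee for the classical line search of Goldstein [11].

**COROLLARY 3.1.** *Let $C=\mathbb R^n$, let $f$ be lower semismooth and let $0<c_1\le c_2<1$. If a subgradient sequence satisfies*

$$c_1s_k\|g_k\|^2\le d_k\le c_2s_k\|g_k\|^2,$$

*then every cluster point $p$ satisfies $\mu(p)\le\sqrt{c_2}\,\max\{\|g\|:g\in\partial_c f(p)\}$. The factor $\sqrt{c_2}$ cannot be reduced.*

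PROOF. We may assume $\mu(p)>0$. Take $m$ and $\rho$ as in Lemma 3.1. While $x_k\in B(p,\rho)$ we have $t_k\le d_k/(c_1m)$. Since $f(x_k)\downarrow f(p)$, some $k$ satisfies

$$\|x_k-p\|+(f(x_k)-f(p))/(c_1m)\le\rho.$$

By induction the sequence then stays in the ball and has finite length, so it converges to $p$. Theorem 3.1 gives $\mu(p)^2\le c_2\limsup\|g_k\|^2$, as required.

For sharpness we use the function $f(\xi,\eta)=\alpha|\xi|+\eta$ of [2], where $\alpha>0$. Put $L^2=1+\alpha^2$ and suppose that $c_2L^2>1$. At a point with $\xi\ne0$ take

$$s=\frac{2\alpha|\xi|}{\alpha^2-1+c_2L^2}.$$

The decrease is then $c_2sL^2$, and $\xi$ is replaced by $-q\xi$, where $q=2\alpha^2/(\alpha^2-1+c_2L^2)-1$ lies in $(0,1)$. The sequence therefore converges to a point where $\mu=1$ and the largest subgradient has norm $L$. The ratio $1/L$ can be any positive number below $\sqrt{c_2}$. □

## 4. Optimality conditions at cluster points

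We now pass from limits to cluster points. The limiting curve used below is a standard device for subgradient methods (see [7]). Because our sequences are monotone, no assumption on the set of stationary values is needed.

**THEOREM 4.1.** *Let $f$ be lower semismooth. Suppose that a subgradient sequence satisfies*

$$d_k\ge0,\qquad t_k\to0,\qquad\text{and either}\quad\sum_k t_k=\infty\quad\text{or}\quad d_k/t_k\to0 . \tag{3}$$

*Then every cluster point $p$ satisfies $0\in\partial_c f(p)+N(p,C)$.*

PROOF. Suppose that $p$ is a nonstationary cluster point. By monotonicity $f(x_k)\to f(p)$. If $\sum t_k<\infty$, then $x_k\to p$ and $d_k/s_k=\|g_k\|d_k/t_k\to0$, contrary to Theorem 3.1. Hence $\sum t_k=\infty$.

Take $m,L,e,\rho$ as in Lemma 3.1 and put $\theta=\rho/(3L)$. Choose $x_{k_j}\to p$ so that $\|x_{k_j}-p\|\le\rho/3$ for all $j$ and $t_k\le\rho/3$ for all $k\ge k_1$. For fixed $j$ and $k\ge k_j$, assign to $x_k$ the time $s_{k_j}+\dots+s_{k-1}$. As long as this time is at most $\theta$, induction gives

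$$x_k\in B(p,2\rho/3),\qquad x_{k+1}\in B(p,\rho),\qquad ms_k\le t_k\le Ls_k .$$

Since $\sum t_k=\infty$, the times eventually exceed $\theta$. Linear interpolation thus defines an $L$-Lipschitz curve $\gamma_j(\sigma)$ in $C$ for $0\le\sigma\le\theta$. Its derivative on the $k$th piece is $-w_k$, and the largest duration of a piece tends to zero as $j\to\infty$.

On a subsequence, $\gamma_j\to\gamma$ uniformly and $\gamma_j'\to\gamma'$ weakly in $L^2$. Every $\gamma(\sigma)$ is a cluster point of $(x_k)$, so $f\circ\gamma$ is constant. Lemma 3.1 gives

$$[\gamma(0)-\gamma(\theta),e]\ge m\theta>0. \tag{4}$$

For almost every $\sigma$, closedness of the graphs shows that the distance from $-\gamma_j'(\sigma)$ to the closed convex set $\partial_c f(\gamma(\sigma))+N(\gamma(\sigma),C)$ tends to zero. By Mazur's lemma, for almost every $\sigma$,

$$-\gamma'(\sigma)=g+\nu\qquad\text{with } g\in\partial_c f(\gamma(\sigma)),\ \nu\in N(\gamma(\sigma),C).$$

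Proposition 2.2 gives $[g,\gamma'(\sigma)]=0$ almost everywhere. Also $[\nu,\gamma'(\sigma)]=0$ for $0<\sigma<\theta$, because $[\nu,\gamma(\cdot)]$ is maximal at $\sigma$. Thus $\gamma'=0$ almost everywhere, which contradicts (4). □

The hypothesis on $f$ is exact in the following sense.

**THEOREM 4.2.** *Let $f$ be locally Lipschitz on $\mathbb R^n$ and let $a>0$. For $\psi\in C^1(\mathbb R^{n+1})$ consider the unconstrained minimization of $F(x,y)=f(x)+\psi(x,y)$. The following are equivalent:*

(a) *$f$ is lower semismooth;*

(b) *for every $\psi$, each subgradient sequence for $F$ which satisfies (3) has only stationary cluster points;*

(c) *for every $\psi$ such that $F$ has bounded level sets, each convergent sequence of points of differentiability with*

$$z_{k+1}=z_k-s_k\nabla F(z_k),\quad s_k>0,\qquad F(z_k)-F(z_{k+1})=a\|z_{k+1}-z_k\|^2>0$$

*has a stationary limit.*

PROOF. If (a) holds, then $F$ is lower semismooth by Proposition 2.1, and Theorem 4.1 gives (b). The sequences in (c) are subgradient sequences satisfying (3), so (b) implies (c).

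Suppose that (1) fails at some point. We may take this point to be $0$ and assume $f(0)=0$. A linear function attains its maximum over $\partial_c f(x)$ at a limit of gradients. Hence there are $\varepsilon>0$ and points of differentiability $x_k\to0$ with

$$[\nabla f(x_k),x_k]-f(x_k)\ge\varepsilon r_k,\qquad r_k=\|x_k\|>0 .$$

After passing to a subsequence, we have $r_{k+1}\le r_k/4$ and

$$r_{k+1}/r_k\to0,\qquad x_k/r_k\to u,\qquad\nabla f(x_k)\to g,\qquad f(x_k)/r_k\to\lambda .$$

Put $c=([g,u]-\lambda)/2>0$ and $v=cu-g$. Define

$$s_k=\frac{\|x_k-x_{k+1}\|}{c},\qquad G_k=\frac{x_k-x_{k+1}}{s_k},\qquad y_k=c\sum_{j\ge k}s_j,\qquad z_k=(x_k,y_k),$$

and let $E_k=a\sum_{j\ge k}\|z_j-z_{j+1}\|^2$. Then $z_k\to0$ and $z_{k+1}=z_k-s_k(G_k,c)$. Moreover $G_k\to cu$, $y_k/r_k\to1$ and $E_k=O(r_k^2)$. By the choice of $c$ and $v$,

$$\alpha_k:=E_k-cy_k-f(x_k)-[v,x_k]=o(r_k),\qquad \beta_k:=G_k-\nabla f(x_k)-v\to0 .$$

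Let $\zeta$ be a smooth function which equals $1$ near the origin and vanishes outside $B(0,1/2)$. Set

$$\chi(x)=\sum_k\zeta\Big(\frac{x-x_k}{r_k}\Big)\big(\alpha_k+[\beta_k,x-x_k]\big).$$

The terms have disjoint supports, which accumulate only at $0$. The $k$th term is $o(r_k)$, and its gradient is $O(|\alpha_k|/r_k+\|\beta_k\|)=o(1)$. Hence $\chi\in C^1(\mathbb R^n)$. The function

$$F(x,y)=f(x)+[v,x]+\chi(x)+cy$$

satisfies $F(z_k)=E_k$ and $\nabla F(z_k)=(G_k,c)$, so $(z_k)$ obeys the relations in (c). Every Clarke subgradient of $F$ has last coordinate $c$, so the limit is not stationary.

Finally, add to $F$ a smooth function which vanishes on a neighbourhood of the closure of $\{z_k\}$ and grows fast enough to make the level sets bounded. This shows that (c) fails. □

No line search of backtracking or bisection type can cover all Lipschitz functions. Indeed, suppose that the multipliers $s_k$ are drawn from a fixed countable set. Let $U\subset\mathbb R$ be an open set of measure at most $1$ which contains the additive group generated by that set. Put

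$$F(\xi,\eta)=\eta+\int_0^\xi(3\cdot\mathbf 1_U-2).$$

A subgradient sequence starting at the origin meets only the gradient $(1,1)$, so its points have the form $(-\sigma,-\sigma)$ with $\sigma$ increasing. Since $F(-\sigma,-\sigma)\ge\sigma-3$, monotonicity forces $\sigma\le3$. The sequence converges, although $F$ has no stationary point. The same jamming occurs for $\max\{F,-4\}$, which is bounded below.

## 5. Descent direction methods

We first give a method for lower semismooth functions. Fix $0<a<b$ and an initial trial multiplier $\omega>0$.

**ALGORITHM 5.1** (Steepest Descent with a Two-Sided Test).

Step 1. *Choose $x_0\in C$ and set $k=0$.*

Step 2. *If $x_k$ is stationary, stop. Otherwise write the least-norm element of $\partial_c f(x_k)+N(x_k,C)$ as $g_k+\nu$, with $g_k\in\partial_c f(x_k)$ and $\nu\in N(x_k,C)$.*

Step 3. *Starting from $\omega$, use halving or doubling and then bisection to find $s_k>0$ such that*

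$$a\,s_k^2\|g_k\|^2\le f(x_k)-f(P_C(x_k-s_kg_k))\le b\,s_k^2\|g_k\|^2 . \tag{5}$$

Step 4. *Set $x_{k+1}=P_C(x_k-s_kg_k)$, increase $k$ by one and return to Step 2.*

**THEOREM 5.1.** *Let $f$ be lower semismooth and bounded below on $C$. Then each execution of Step 3 needs finitely many function values. Either the algorithm stops at a stationary point, or $f(x_k)$ decreases strictly and every cluster point of $(x_k)$ is stationary.*

PROOF. Let $x_k$ be nonstationary, so that $g_k\ne0$, and put $\varphi(s)=f(x_k)-f(P_C(x_k-sg_k))$. Apply Proposition 2.3(b) with $K=\partial_c f(x_k)$. It gives $f^\circ(x_k;-w)\le-\|w\|^2$, and hence $\varphi(s)\ge s\mu(x_k)^2+o(s)$.

The continuous function $q(s)=\varphi(s)/(s^2\|g_k\|^2)$ therefore exceeds $b$ for all small $s$. It is less than $a$ for all large $s$, because $\varphi$ is bounded above. Thus halving or doubling finds either an acceptable $s$ or an interval with $q>b$ at one end and $q<a$ at the other. Bisection preserves this property. If it never terminated, the ends would have a common positive limit at which $b\le q\le a$, which is impossible.

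For an infinite run, (5) gives $d_k>0$, $\sum t_k^2<\infty$ and $d_k/t_k\le bt_k\to0$. Theorem 4.1 now applies. □

Any other subgradient for which (5) can be satisfied would serve equally well. The test also retains the usual guarantee for smooth functions. If $C=\mathbb R^n$ and $\nabla f$ is $\beta$-Lipschitz, then $t_k\|g_k\|-\beta t_k^2/2\le d_k\le bt_k^2$, and so

$$\sum_k\|\nabla f(x_k)\|^2\le(b+\beta/2)^2\,(f(x_0)-\inf f)/a .$$

For many nonsmooth functions only gradients need to be computed. The null set argument below is of the kind used for constant steps in [3].

**COROLLARY 5.1.** *Let $C=\mathbb R^n$ and let $f$ be bounded below. Assume that $f$ is either a difference of two finite convex functions, or locally Lipschitz and definable in an o-minimal structure. Then, for all but countably many $\omega$ and for almost every $x_0$, every iterate of Algorithm 5.1 satisfies $\partial_c f(x_k)=\{\nabla f(x_k)\}$. The conclusions of Theorem 5.1 then hold for the gradient method $x_{k+1}=x_k-s_k\nabla f(x_k)$.*

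PROOF. There is a set $\Omega$ with null complement on which $\partial_c f$ is a singleton and $\nabla f$ is differentiable relative to $\Omega$. In the first case this is Alexandrov's theorem [18, Theorem 13.51]. In the second, $f$ is $C^2$ on an open set with null complement. Hence $\Omega$ is a countable union of sets $\Omega_i$ on which $\nabla f$ is Lipschitz. Extend each restriction to a Lipschitz map $G_i$ on $\mathbb R^n$.

At each point of differentiability, $\det(I-sDG_i(x))$ vanishes for at most $n$ values of $s$. So, for $s$ outside a countable set $E$, all these determinants are nonzero almost everywhere. For such $s$, the area formula shows that preimages of null sets are null under the map $x\mapsto x-s\nabla f(x)$ on $\Omega$.

Step 3 uses only positive rational multiples of $\omega$, and these avoid $E$ for all but countably many $\omega$. There are countably many finite compositions of the corresponding maps. The starting points which one of them sends outside $\Omega$ therefore form a null set. □

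We now turn to global minimization. Let $f$ be continuous on $\mathbb R^n$ and *essentially quasiconvex*, that is, quasiconvex with every local minimizer global. We no longer assume that $f$ is locally Lipschitz. As in [21], put

$$S_f(x)=\{y:f(y)\le f(x)\},\qquad T_f(x)=\{y:f(y)<f(x)\}.$$

Suppose that $x\in C$ is not optimal for $(P)$. No point with the value $f(x)$ is a local minimizer of $f$, so $S_f(x)$ is the closure of the open convex set $T_f(x)$, and $x$ lies on its boundary. The set

$$K(x)=\operatorname{co}\{u\in N(x,S_f(x)):\|u\|=1\}$$

is therefore nonempty and compact. There are $z\in C$ and $r>0$ with $B(z,r)\subseteq S_f(x)$, and any such ball gives

$$[v+\nu,x-z]\ge r\|v\|\qquad\text{for all } v\in N(x,S_f(x)),\ \nu\in N(x,C). \tag{6}$$

In particular $[v,x-z]\ge r$ on $K(x)$, so $0\notin K(x)$.

**LEMMA 5.1.** *Let $x\in C$ be nonoptimal. Let $K$ be a compact convex set which generates the cone $N(x,S_f(x))$ and does not contain $0$, for example $K(x)$. Write the least-norm element of $K+N(x,C)$ as $w=v+\nu$, as in Proposition 2.3(b). Then $w\ne0$, and $f(P_C(x-sv))<f(x)$ for all small $s>0$.*

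PROOF. By (6), $w\ne0$. Proposition 2.3(b) then gives $[u,w]>0$ for every nonzero $u\in N(x,S_f(x))$. If the ray $\{x-sw:s\ge0\}$ missed $T_f(x)$, separation would produce such a $u$ with $[u,w]\le0$. Hence $B(x-s_0w,\delta)\subseteq T_f(x)$ for some $s_0,\delta>0$. By convexity, $B(x-sw,s\delta/s_0)\subseteq T_f(x)$ for $0<s\le s_0$. It remains to recall that $P_C(x-sv)=x-sw+o(s)$. □

If $f$ is $M$-Lipschitz on $\mathbb R^n$, we may take for $K$ the bounded strict lower subdifferential

$$\partial_M^-f(x)=\{v:\|v\|\le M,\ [v,y-x]\le f(y)-f(x)\text{ for all }y\in S_f(x)\}.$$

This set lies in $N(x,S_f(x))\setminus\{0\}$, and it contains $Mu$ for every unit normal $u$. Indeed, as in [16, 21], the projection $\bar y$ of $y\in S_f(x)$ onto the supporting hyperplane lies outside $T_f(x)$, so $f(x)-f(y)\le f(\bar y)-f(y)\le M[u,x-y]$. For $C=\mathbb R^n$, the vector $-v$ in Lemma 5.1 is then exactly the direction of [21, Theorem 5.3].

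No upper bound on the decrease which is a fixed positive function of the step length can exclude convergence to a nonoptimal point in this class. To see this, take the jamming sequence in the proof of Corollary 3.1, and compose $f$ with a strictly increasing Lipschitz function. The level sets are unchanged, while the decreases can be made smaller than any prescribed positive numbers. We therefore compare the decrease with the one obtained from a much shorter step.

**ALGORITHM 5.2** (Descent along Normals to Level Sets).

Step 1. *Choose $x_0\in C$ and set $k=0$, $\ell_0=0$.*

Step 2. *If $x_k$ is optimal, stop. Otherwise choose a unit vector $u_k\in N(x_k,S_f(x_k))$ such that*

$$\varphi_k(t)=f(x_k)-f(P_C(x_k-tu_k))$$

*is positive for all small $t>0$, for example $v/\|v\|$ from Lemma 5.1.*

Step 3. *Put $\tau_k=(2+\ell_k)^{-2}$. If $\varphi_k(\tau_k)>0$, set $t_k=\tau_k$. Otherwise find $0<t_k<\tau_k$ and $0<\delta_k\le t_k^2$ such that*

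$$0<\varphi_k(t_k)\le t_k\,\varphi_k(\delta_k). \tag{7}$$

Step 4. *Set $x_{k+1}=P_C(x_k-t_ku_k)$ and $\ell_{k+1}=\ell_k+t_k$. Increase $k$ by one and return to Step 2.*

**THEOREM 5.2.** *Let $f$ be continuous and essentially quasiconvex on $\mathbb R^n$. Then Step 3 can be carried out with finitely many function values. Either Algorithm 5.2 stops at a solution of $(P)$, or $f(x_k)$ decreases strictly to $\inf_C f$. In the latter case $(x_k)$ converges to a solution whenever $(P)$ has one.*

PROOF. Suppose that $\varphi_k(\tau_k)\le0$. By halving, find $0<\alpha<\tau_k$ with $\varphi_k(\alpha)>0$, and then $0<\delta_k\le\alpha^2$ with $\varphi_k(\delta_k)>0$. Bisect between $\alpha$ and $\tau_k$, keeping $\varphi_k$ positive at the left end and nonpositive at the right end. The left ends converge to a zero of $\varphi_k$, so one of them satisfies (7). This proves the first assertion.

Consider an infinite run. Since $t_k\le\tau_k<1$,

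$$\sum_k t_k^2\le\sum_k\frac{t_k}{(2+\ell_k)^2}\le\int_0^\infty\frac{d\ell}{(1+\ell)^2}=1 .$$

For $z\in C$ we have the usual estimate for subgradient methods (see [13]):

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_k[u_k,x_k-z]+t_k^2 . \tag{8}$$

Let $\lambda=\lim f(x_k)$, and suppose that $\lambda>\inf_Cf$. Choose $z\in C$ and $r>0$ with $f<\lambda$ on $B(z,r)$. By (6), $[u_k,x_k-z]\ge r$, so (8) yields $\sum t_k<\infty$. Thus $x_k$ converges to a nonoptimal point $p\in C$ with $f(p)=\lambda$. The numbers $\tau_k$ are bounded away from zero while $t_k\to0$, so (7) holds for all large $k$. For these $k$ put

$$\sigma_k=\sum_{j\ge k}t_j,\qquad y_k=P_C(x_k-\delta_ku_k),\qquad\Delta_k=f(x_k)-f(y_k).$$

The numbers $\Delta_k$ are positive and tend to zero. Hence there is an infinite set $J$ of indices $k$ for which $\sigma_k\le1$ and $\Delta_k=\max_{j\ge k}\Delta_j$. For $k\in J$, inequality (7) gives

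$$f(x_k)-f(p)\le\sum_{j\ge k}t_j\Delta_j\le\Delta_k ,$$

which means that

$$y_k\in C\cap S_f(p)\qquad(k\in J). \tag{9}$$

Write $x_j-x_{j+1}=t_j(u_j+\nu_j)$ as in Proposition 2.3(a). Since $S_f(p)\subseteq S_f(x_j)$, every cluster point of $(u_j)$ is a unit normal to $S_f(p)$ at $p$. Every cluster point of the bounded sequence $(\nu_j)$ lies in $N(p,C)$. So the distance from $u_j+\nu_j$ to the closed convex set $W=K(p)+N(p,C)$ tends to zero. The same is true of the averages

$$\frac{x_k-p}{\sigma_k}=\sum_{j\ge k}\frac{t_j}{\sigma_k}(u_j+\nu_j),$$

whose norms are at most $1$. Along a subsequence of $J$ they converge to some $w\in W$.

Since $\|y_k-x_k\|\le\sigma_k^2$, we also have $(y_k-p)/\sigma_k\to w$ along this subsequence. But (9) and $w\in W$ imply $[w,y_k-p]\le0$, and therefore $w=0$. This is impossible, because $0\notin W$ by Lemma 5.1. Hence $\lambda=\inf_Cf$.

Finally, let $z$ solve $(P)$. Then $[u_k,x_k-z]\ge0$, so (8) and $\sum t_k^2<\infty$ show that $\|x_k-z\|$ converges. Thus $(x_k)$ has a cluster point, which is a solution. Taking this cluster point for $z$ shows that the whole sequence converges to it. □

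The line search of Algorithm 5.2 can also be used on a lower semismooth function, with $u_k=g_k/\|g_k\|$ and the stopping test of Algorithm 5.1. Again $\sum t_k^2\le1$. If $\sum t_k<\infty$, then (7) eventually gives $d_k=O(t_k^3)$. Thus (3) holds and every cluster point is stationary, so this one line search serves both classes.
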